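# Reasoning about Graph Neural Networks on Preorders Is Ackermann-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The modal logic $K^\#$ of Nunn, Sälzer, Schwarzentruber and Troquard captures graph neural networks (GNNs) with sum aggregation and truncated ReLU. It makes their verification PSPACE-complete on arbitrary graphs. We prove that on reflexive transitive graphs, verification is decidable and Ackermann-complete. It therefore has no primitive recursive algorithm, even for networks with three layers. Without reflexivity, the problem is EXPSPACE-complete. These two results complete the classification of the logic, and of GNN verification, over all fifteen classes of the modal cube.

## 1 Introduction

To verify a graph neural network is to decide whether it meets a specification on every admissible input. Nunn et al. [2024] gave a logical method for this task. Their logic $K^\#$ places linear inequalities on numbers of successors. Formulas and GNNs translate into each other in polynomial time, and satisfiability is PSPACE-complete.

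In that analysis every finite graph is admissible. But the edges of an input often obey laws: reachability, dependency and subsumption, for instance, are reflexive and transitive. A counterexample that breaks these laws says nothing about the application. Nunn et al. therefore proposed to study the variants $KT^\#$, $KB^\#$, $S4^\#$, $S5^\#$, etc. of their logic, with reflexive transitive graphs as their first example.

Earlier results suggest that such restrictions should cost little. On reflexive transitive graphs, or *preorders*, modal logic is PSPACE-complete [Ladner, 1977] and graded modal logic is NEXPTIME-complete [Kazakov and Pratt-Hartmann, 2009]. We show that for GNNs the cost exceeds every primitive recursive bound, although the problem stays decidable.

| Graph classes | Modal logic | Graded modal logic | $K^\#$ and GNNs |
|---|---|---|---|
| K5, KD5, K45, KD45, KB5, S5 | NP | NP | NP |
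| K, KD, KT, KB, KDB, KTB | PSPACE | PSPACE | PSPACE |
| K4, KD4 | PSPACE | NEXPTIME | **EXPSPACE** |
| S4 | PSPACE | NEXPTIME | **Ackermann** |

*Table 1: Complexity of satisfiability. All entries are completeness results.*

**Overview of the Main Contributions.** We show that:

- satisfiability of $S4^\#$, the logic of finite preorders, is Ackermann-complete (Theorem 1);
- satisfiability of $K4^\#$, the logic of finite transitive graphs, is EXPSPACE-complete (Theorem 2);
- the four verification problems of Nunn et al. inherit the bounds of Table 1, and on preorders they are Ackermann-hard for three-layer GNNs with a constant specification (Theorem 3).

The first two rows of the table follow from known results and techniques.

**Example 1.** The formula $\Box(p\to\#p=2)$ shows why reflexivity matters. In a preorder, each $p$-successor of the root sees itself and one other $p$-vertex, which must see it back. So $\#p$ is even at the root. In a transitive graph, we can add a loop-free $p$-vertex above such a pair and make $\#p$ odd. On preorders, a formula can thus force vertices to come in indivisible groups. Both bounds of Theorem 1 measure how large these groups can become.

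**Outline.** Sections 2 and 3 fix the definitions. Sections 4 and 5 prove the two bounds for $S4^\#$. Section 6 treats the other classes, and Section 7 returns to GNNs. Section 8 discusses related work and Section 9 lists open questions.

## 2 Background on GNNs and Complexity

A *graph* $G=(V,E,\ell)$ is finite and directed, and $\ell$ gives each vertex a valuation of the propositions. A vertex $u$ *sees* the members of its set $E(u)$ of successors.

We use the GNNs of Nunn et al. [2024]. The initial feature vector $x_0(u)$ is the Boolean vector $\ell(u)$. Layer $i$ computes
$$x_i(u)=\sigma\Big(x_{i-1}(u)C_i+\sum_{v\in E(u)}x_{i-1}(v)A_i+b_i\Big),$$
where all parameters are integers and $\sigma(z)=\max(0,\min(1,z))$ acts componentwise. The network $\mathcal A$ accepts $(G,u)$ if a given integer linear form in the last features of $u$ is at least $1$.

Let $F_0(x)=x+1$, $F_{k+1}(x)=F_k^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where exponents denote iteration. The class ACK consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$. As usual, *Ackermann-complete* means complete for ACK under primitive recursive reductions. A primitive recursive function of such a time bound is dominated by another such bound [Schmitz, 2016].

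Vectors and multisets are ordered componentwise. A sequence $c_1,c_2,\dots$ in $\mathbb N^d$ is *bad* if $c_i\not\le c_j$ whenever $i<j$. We use two known bounds.

**Fact 1** [Figueira et al., 2011; Schmitz, 2016]. For every increasing primitive recursive $e$ there is a primitive recursive $p$ with the following property. Every bad sequence in $\mathbb N^d$ whose $i$-th term has entries at most $e^i(x)$ has length at most $F_\omega(p(d+x))$.

**Fact 2** [Pottier, 1991]. In a minimal solution over $\mathbb N$ of a system of integer linear inequalities, each entry has bit length polynomial in the size of the system.

## 3 The Logics $L^\#$

### 3.1 Syntax and Semantics

Formulas and expressions are generated by
$$\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\xi\ge0,\qquad \xi::=c\mid 1_\varphi\mid\#\varphi\mid\xi+\xi\mid c\times\xi .$$
Integers $c$ are written in binary, and subformulas may be shared. At a vertex, $1_\varphi$ is the truth value of $\varphi$ and $\#\varphi$ is the number of successors that satisfy $\varphi$. We write $\Box\varphi$ for $\#\neg\varphi\le0$ and $\Diamond\varphi$ for $\#\varphi\ge1$.

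The conditions serial (D), reflexive (T), symmetric (B), transitive (4) and Euclidean (5) combine into the fifteen classes of Table 1. For such a class $L$, the problem $L^\#$-*sat* asks whether a formula holds at some vertex of some finite graph in $L$.

### 3.2 Types

Fix a formula $\varphi$. A *type* is a set of subformulas of $\varphi$ that respects $\neg$ and $\lor$. Let $T$ be the set of types.

For $t\in T$ we define a set $S_t$ of vectors $v\in\mathbb N^T$ by linear inequalities. For each subformula $\xi\ge0$, require $\xi\ge0$ if it belongs to $t$, and $\xi\le-1$ otherwise. Here $1_\psi$ is evaluated according to $t$, and $\#\psi$ stands for $\sum_{s\ni\psi}v(s)$.

A *typed graph* gives each vertex $u$ a type $t(u)$. For a set $U$ of vertices, $\langle U\rangle\in\mathbb N^T$ counts the types in $U$. The typed graph is *correct* if $\langle E(u)\rangle\in S_{t(u)}$ for all $u$. By induction on subformulas, $\varphi$ is satisfiable in $L$ iff a type containing $\varphi$ occurs in some correct typed graph in $L$.

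## 4 From Counter Machines to $S4^\#$

**Proposition 1.** *$S4^\#$-sat is Ackermann-hard. So is the question whether a three-layer GNN accepts some pointed preorder.*

We write a very long computation as a chain of groups of mutually visible vertices. The obstacle is that any group can be duplicated, while a vertex only knows totals. The proof has three ingredients.

1. The vectors that describe the steps form a bad sequence, so a copy of an old step cannot stand in for the next one.
2. A *clock* inspects the computation from above, one step at a time. Each tick spends half of the remaining budget, so no tick can be duplicated.
3. The computation never sees its clocks. Every run of a loop can therefore have a fresh clock, whose budget comes from the part already inspected.

### 4.1 Cluster Systems

A *cluster system* consists of a finite set of *counters* partitioned into *blocks*, a *rule* for each block, and a *goal*. The rules and the goal are conjunctions of disjunctions of integer linear inequalities over the counters.

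Consider a finite partial order, whose elements we call *clusters*. Each cluster has a block and a nonzero vector of natural numbers supported on that block. If the block has one counter, we call this vector the *size* of the cluster. Expressions and conditions are evaluated on a set of clusters by summing its vectors.

A *view* is a downward closed set of clusters, such as ${\downarrow}C=\{D: D\le C\}$. The order is a *solution* if each ${\downarrow}C$ satisfies the rule of the block of $C$, and the set of all clusters satisfies the goal.

**Lemma 1.** *From a cluster system one can compute in polynomial time a formula, and an equivalent three-layer GNN, that is satisfiable on a preorder iff the system has a solution.*

*Proof.* Use one proposition for each counter, and two more, $p$ and $q$. In the rules and the goal, read each counter $y$ as $\#y$. Number the blocks. Let $\chi$ be the conjunction of the formulas
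$$y\to(\mathrm{rule}_i\land \#p-\#q=i)$$
over all blocks $i$ and all counters $y$ of block $i$. The formula is $\mathrm{goal}\land\Box\chi$.

Suppose it holds at a vertex $u$ of a preorder. Take the strongly connected components seen by $u$ in which some counter proposition occurs, and put each above those it sees. The vertices of a component agree on $\#p-\#q$, so only one block occurs in it. Counting propositions in each component gives a solution.

Conversely, take a solution. Replace each cluster by a reflexive clique with one vertex for each unit of its vector, and let it see all lower cliques. Working upwards, correct $\#p-\#q$ at each clique by adding $p$- or $q$-vertices. These see only themselves, and are seen by that clique and those above it. Finally add an unlabelled reflexive root that sees everything.

For the GNN, write $\chi$ as a conjunction of clauses over literals and inequalities. The first layer copies the propositions and evaluates the inequalities. The second marks the violated clauses of $\chi$ and of the goal. The third outputs $\sigma(1-z)$, where $z$ counts the violated goal clauses at the vertex and the violated clauses of $\chi$ at its successors. ∎

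### 4.2 A Long Computation

Let $f_0(x)=x+1$ and $f_{k+1}(x)=f_k^x(x)$. We reduce from the following problem. Given a deterministic Minsky machine $\mathcal M$ and $n\ge2$ in unary, does $\mathcal M$, started with empty counters, halt within $f_n(n)-n$ steps?

This problem is Ackermann-hard. Minsky machines simulate Turing machines with elementary overhead. By induction $f_k(x+1)>F_k(x)$, so for $n=x+2$ we have $f_n(n)\ge2f_{n-1}(n)\ge n+F_\omega(x)$. We let $\mathcal M$ idle once it has halted.

We run $\mathcal M$ inside $n$ nested loops. All *registers* of this program start at $0$ and never decrease. Each belongs to a *level* $k\in\{1,\dots,n\}$. The registers of level $k$ are:

- $c_k$, and $z_{k,l}$ for $k<l\le n$;
- if $k\ge2$, also $g_{k-1}$ and $r_{k-1}$;
- if $k=1$, also $x$, and pairs of registers whose differences hold the control state and the counters of $\mathcal M$.

Let $g_n=r_n=2^n-1$ be constants, and put
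$$X=2^n+x,\qquad Y_k=1+g_k-c_k,\qquad R_k=1+r_k .$$
Note that $g_k$, $R_k$ and all $Y_l$ with $l>k$ depend only on registers of level above $k$.

Level $k$ is *enabled* if $Y_k\ge2$ and $Y_l=1$ for all $l<k$. The program then takes a *step of level $k$*, which makes the following simultaneous changes.

- It adds $Y_k/2$ to $c_k$, which halves $Y_k$. It adds $Y_l$ to $z_{k,l}$ for each $l>k$.
- If $k\ge2$, it adds $X-1$ to $g_{k-1}$ and $X-R_{k-1}$ to $r_{k-1}$. This sets $Y_{k-1}$ and $R_{k-1}$ to $X$.
- If $k=1$, it adds $X$ to $x$ and executes one instruction of $\mathcal M$.

Let $\delta_k(s)$ be the vector that this step adds when the registers have values $s$.

All $Y_k$ remain powers of two, and $(Y_n,\dots,Y_1)$ decreases lexicographically. So the run $s_0,s_1,\dots,s_N$ is finite and ends with all $Y_k=1$. Step $t$ leads from time $t-1$ to time $t$ and adds $d_t=s_t-s_{t-1}$.

For $0\le k\le n$, a *call of level $k$* starts at time $t$ if step $t$ has level $k+1$, or if $t=0$ and $k=n$. It ends at the first time $t'\ge t$ with $Y_1=\dots=Y_k=1$. Calls of level $0$ are empty.

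A call of level $k\ge1$ starts with $X=Y_k=R_k=2^m$ for some $m$. It consists of $m$ *rounds*, each a step of level $k$ followed by a call of level $k-1$. By induction on $k$, it ends with $X=2^{f_k(m)}$. Hence the run executes exactly $f_n(n)-n$ instructions of $\mathcal M$.

**Lemma 2.** *If one of the steps $t+1,\dots,t'$ has level at least $k$, then $Y_l(s_t)>Y_l(s_{t'})$ for some $l\ge k$. If steps $t<t'$ have the same level, then $d_t\not\le d_{t'}$.*

*Proof.* Let $l$ be the highest level among steps $t+1,\dots,t'$. These steps halve $Y_l$ at least once and never reset it. For the second claim, let $k$ be the common level and apply the first claim to times $t-1$ and $t'-1$. The vector $\delta_k$ has $Y_k/2$ and all $Y_l$ with $l>k$ among its entries. ∎

### 4.3 The Construction

For each level $k$, the system has blocks $A_k$ and $B_k$. Their counters form two copies $a_k$ and $b_k$ of the registers of level $k$. Write $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$, and let $c_k^A$ and $c_k^B$ be the two copies of $c_k$. *In the system, $X,Y_k,R_k,g_k$ and enabledness always refer to $b$.*

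Each level also has four blocks of one counter: $\alpha_k$ and $\beta_k$ for the clock, $\mu_k$ to launch inner clocks, and $\lambda_k$ to identify calls. Define:

- $\mathrm{Step}_k$: level $k$ is enabled, $a_l=b_l$ for all $l<k$, and $a_k=b_k+\delta_k(b)$;
- $\mathrm{Call}_k$: $\lambda_l=Y_l$ for all $l>k$;
- $\mathrm{Done}_k$: $\mathrm{Call}_k$ and $\alpha_k=\beta_k=R_k-1$.

Let $\mathrm{Done}_0$ be true. The rules are as follows.

| Block | Rule |
|---|---|
| $A_k$ | $\mathrm{Step}_k$ |
| $B_k$ | $a_k=b_k$ |
| $\alpha_k$ | $\mathrm{Call}_k\ \land\ \mathrm{Step}_k\ \land\ Y_k=R_k-\beta_k\ \land\ 2\alpha_k=R_k+\beta_k$ |
| $\beta_k$ | $\mathrm{Call}_k\ \land\ a_k=b_k\ \land\ Y_k=R_k-\beta_k\ \land\ \alpha_k=\beta_k=\mu_k$ |
| $\mu_k$ | $\mathrm{Call}_k\ \land\ \mu_k=Y_k\ \land\ \mathrm{Done}_{k-1}$ |
| $\lambda_k$ | true |

The goal says that $\mathrm{Done}_n$ holds, that $Y_l=1$ and $a_l=b_l$ for all $l$, and that the control state stored in $b$ is the halting state.

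The part of $\mathrm{Step}_1$ that concerns $\mathcal M$ is written with one implication for each instruction and each outcome of its zero test. Everything else is linear. So the system has polynomial size.

A *trace* is a chain of clusters $A^1<B^1<A^2<B^2<\cdots$, which may be empty and may stop at either letter. If step $t$ has level $k$, then $A^t$ must have block $A_k$, $B^t$ must have block $B_k$, and both must have vector $d_t$.

A trace *ends at time $t$* if its last cluster is $B^t$, or if it is empty and $t=0$. It then satisfies $a=b=s_t$. A trace whose last cluster is $A^t$, of level $k$, satisfies $b=s_{t-1}$ and $\mathrm{Step}_k$. A trace need not be a view. Its intersection with a view is a prefix of it, hence a trace.

**Lemma 3.** *If $\mathcal M$ halts within $f_n(n)-n$ steps, the system has a solution.*

*Proof.* Start with a trace that ends at time $N$. For each $l$, add a list of minimal $\lambda_l$-clusters of size $1$, as long as the largest value of $Y_l$ in the run.

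Consider each call of level $k\ge1$, inner calls first, and let $R=2^m$ be its value of $R_k$. Suppose its round $j$ opens with step $i$ and ends at time $i'$. Add clusters $P_j,M_j,Q_j$ of size $R/2^j$ in the blocks $\alpha_k,\mu_k,\beta_k$ respectively, and place:

- $P_j$ above $A^i$ and, if $j>1$, above $Q_{j-1}$;
- $M_j$ above $B^{i'}$ and, if $k>1$, above the last $Q$-cluster of the call of level $k-1$ in this round;
- $Q_j$ above $P_j$ and $M_j$;
- all three above the first $Y_l$ clusters of the $\lambda_l$-list, for each $l>k$.

Take the transitive closure. For $l>k$, the value $Y_l$ is constant throughout the call, including its inner calls. So $\mathrm{Call}_k$ holds in the views of all three clusters. The only $\alpha_k$-, $\beta_k$- and $\mu_k$-clusters in these views belong to this call.

The trace in ${\downarrow}P_j$ stops at $A^i$. There $Y_k=R/2^{j-1}$, $\beta_k=R-R/2^{j-1}$ and $\alpha_k=R-R/2^j$.

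The trace in ${\downarrow}M_j$ and in ${\downarrow}Q_j$ stops at $B^{i'}$, where $Y_k=R/2^j$. In ${\downarrow}Q_j$ we have $\alpha_k=\beta_k=\mu_k=R-R/2^j$. The view ${\downarrow}M_j$ contains no other $\mu_k$-cluster. If $k>1$, it contains the clusters added for exactly one call of level $k-1$, so it satisfies $\mathrm{Done}_{k-1}$.

Thus all rules hold. The goal holds because there is only one call of level $n$ and $\mathcal M$ has halted at time $N$. ∎

### 4.4 Correctness of the Construction

Fix any solution. Given a trace $H$ inside a view $U$, call a cluster of $U\setminus H$ *extra of level $k$* if its block is $A_k$ or $B_k$. The *weight* of an $A_k$- or $B_k$-cluster is its $c_k$-entry. Clusters of a trace have positive weight. The next lemma shows that extra clusters can be detected by weight alone.

**Lemma 4.** *Let $H$ be a trace inside a view $U$.*

*(a) Let $1\le k\le n+1$. Suppose that $U$ has no extra $B_l$-cluster with $l\ge k$, and that both $U$ and $H$ satisfy $Y_l=1$ and $a_l=b_l$ for all $l<k$. Then $U$ has no extra cluster of level below $k$.*

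*(b) Let $1\le k\le n$ and $Z\in\{A_k,B_k\}$. Suppose that $U$ has no extra $B_l$-cluster with $l>k$, and no extra $Z$-cluster of positive weight. Then $U$ has no extra $Z$-cluster.*

*Proof.* We prove the statements in the order $(a)_1,(b)_1,(a)_2,\dots$. The first is trivial.

*From $(a)_k$ to $(b)_k$.* Suppose $C$ is an extra $Z$-cluster. Replace $U$ by ${\downarrow}C$ and $H$ by $H\cap{\downarrow}C$, which preserves the hypotheses. Let $w_A$ and $w_B$ be the total weights of the extra $A_k$- and $B_k$-clusters. Put
$$\varepsilon=c_k^A(H)-c_k^B(H)\in\{0,\,Y_k(H)/2\}.$$
Since $g_k(U)=g_k(H)$, we have $Y_k(U)=Y_k(H)-w_B$.

- If $Z=B_k$, then $w_B=0$. The rule of $C$ gives $\varepsilon+w_A=0$.
- If $Z=A_k$, then $w_A=0$. The rule gives $\varepsilon-w_B=(Y_k(H)-w_B)/2$, so $w_B=2\varepsilon-Y_k(H)\le0$.

In both cases $w_A=w_B=0$. Now let $D\le C$ be a minimal extra cluster of level $k$. Restrict $U$ and $H$ to ${\downarrow}D$, and let $\varepsilon$ refer to the new $H$. The cluster $D$ has weight $0$.

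If $D$ has block $B_k$, its vector is $a_k(H)-b_k(H)$. This is either zero or of positive weight, a contradiction.

If $D$ has block $A_k$, its rule gives $\varepsilon=Y_k(U)/2>0$. So $H$ stops at an $A_k$-cluster and satisfies $\mathrm{Step}_k$, as $U$ does. By $(a)_k$ there is no extra cluster of level below $k$. Hence $b(U)=b(H)$, and $\mathrm{Step}_k$ yields $a_k(U)=a_k(H)$. So the vector of $D$ is zero, again a contradiction.

*From $(a)_k$ and $(b)_k$ to $(a)_{k+1}$.* Here $U$ and $H$ agree on $g_k$. Both satisfy $Y_k=1$ and $a_k=b_k$, so they also agree on $c_k^B$ and $c_k^A$. By $(b)_k$ there is no extra cluster of level $k$. Now $(a)_k$ applies. ∎

**Lemma 5.** *Consider a call of level $k$ from time $t$ to time $t'$. Let $U$ be a view that satisfies $\mathrm{Done}_k$, contains a trace $H$ ending at time $t$, and has no extra cluster of level above $k$. Then $H$ extends inside $U$ to a trace ending at time $t'$.*

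*Proof.* We use induction on $k$. For $k=0$ we have $t'=t$. Let $k\ge1$, and let $R=2^m$ be the value of $R_k$ at time $t$.

*Claim 1. If $C\in U$ has block $\alpha_k$, $\beta_k$ or $\mu_k$, then $H\subseteq{\downarrow}C$.*

For $k=n$ the trace is empty. Let $k<n$ and suppose $B^t\notin{\downarrow}C$. On the levels above $k$, the value $b({\downarrow}C)$ agrees with $s_i$ for some $i<t$, and $b(U)$ agrees with $s_t$. Step $t$ has level $k+1$, so Lemma 2 gives $Y_l({\downarrow}C)>Y_l(U)$ for some $l>k$. Both views satisfy $\mathrm{Call}_k$. Hence $\lambda_l({\downarrow}C)>\lambda_l(U)$, which contradicts ${\downarrow}C\subseteq U$.

It follows that $R_k=R$ and $g_k=g_k(s_t)$ in $U$ and in all these views ${\downarrow}C$.

*Claim 2. The $\alpha_k$- and $\beta_k$-clusters of $U$ form a chain $P_1<Q_1<\dots<P_m<Q_m$, where $P_j$ has block $\alpha_k$, $Q_j$ has block $\beta_k$, and both have size $R/2^j$.*

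Take a longest chain $P_1<Q_1<P_2<\cdots$ in $U$ with these blocks and sizes. Suppose it omits an $\alpha_k$- or $\beta_k$-cluster of $U$, and let $C$ be a minimal one. The clusters of these two blocks strictly below $C$ form a prefix of the chain.

The rule of $C$ contains $2\alpha_k=R+\beta_k$ or $\alpha_k=\beta_k$. Since $C$ is nonzero, this forces $C$ to have the block and size that come next after that prefix. By maximality, the prefix is not the whole chain. So $C$ duplicates a member of the chain, of size $R/2^j$ say. Its counter then has value at least $(R-R/2^j)+R/2^j=R$ in $U$, contrary to $\mathrm{Done}_k$.

So nothing is omitted, and $\alpha_k=\beta_k=R-1$ fixes the length. The rules now give
$$Y_k({\downarrow}P_j)=R/2^{j-1},\qquad Y_k({\downarrow}Q_j)=R/2^j,\qquad \mu_k({\downarrow}Q_j)=R-R/2^j .$$

*Claim 3. For each $j$ there is a $\mu_k$-cluster $M_j<Q_j$ with $Y_k({\downarrow}M_j)=R/2^j$.*

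Since $g_k$ is constant on the views of Claim 1, $Y_k$ cannot increase from one of them to a larger one. If $M'<M$ were $\mu_k$-clusters of $U$, we would get
$$\mu_k({\downarrow}M')<\mu_k({\downarrow}M)=Y_k({\downarrow}M)\le Y_k({\downarrow}M')=\mu_k({\downarrow}M').$$
So every $\mu_k$-cluster $M$ of $U$ has size $Y_k({\downarrow}M)$. This size is at least $R/2^j$ if $M<Q_j$. The $\mu_k$-clusters below $Q_j$ and below no earlier $Q$-cluster have total size $R/2^j$. Hence there is exactly one, and it is the required $M_j$.

*Extending the trace.* Let $H_0=H$. For $j=1,\dots,m$ we extend $H_{j-1}$ to a trace $H_j\subseteq{\downarrow}Q_j$ that ends when round $j$ ends. The word "extra" always refers to the trace built so far. There is never an extra cluster of level above $k$. Let round $j$ open with step $i$.

First consider ${\downarrow}P_j$. It contains $H_{j-1}$ and agrees with it on $g_k$ and $Y_k$, hence on $c_k^B$. By Lemma 4(b) it has no extra $B_k$-cluster. By Lemma 4(a) it has no extra cluster of level below $k$. So $b=s_{i-1}$ in this view. Its extra clusters all have block $A_k$, and by $\mathrm{Step}_k$ their vectors sum to $d_i$.

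Let $C$ be a minimal one. Then $b({\downarrow}C)=s_{h-1}$ for some $h\le i$, and the rule of $C$ shows that step $h$ has level $k$. The trace below $C$ does not contain $A^h$, since otherwise $C$ would be zero. So the vector of $C$ is $d_h$, and $d_h\le d_i$. Lemma 2 gives $h=i$. Thus $C$ lies above $H_{j-1}$, and we append it as $A^i$.

Next consider ${\downarrow}Q_j$. There $c_k^A=c_k^B=1+g_k-R/2^j$, which is also the value of $c_k^A$ on the current trace. By Lemma 4(b) there is no extra $A_k$-cluster. As $a_k=b_k$, the vectors of the extra $B_k$-clusters sum to $d_i$.

Let $D$ be a minimal one. By its rule, the trace below $D$ stops at some $A^h$ of level $k$, and $D$ has vector $d_h\le d_i$. Again $h=i$, and we append $D$ as $B^i$. Now ${\downarrow}Q_j$ has no extra cluster of level $k$ or above.

Finally, ${\downarrow}M_j\subseteq{\downarrow}Q_j$, and these views agree on $g_k$ and $Y_k$, hence on $c_k^B$. So ${\downarrow}M_j$ contains $B^i$, and with it the whole current trace. It satisfies $\mathrm{Done}_{k-1}$ and has no extra cluster of level above $k-1$. The induction hypothesis, applied to the call of level $k-1$ that starts at time $i$, yields $H_j$.

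The trace $H_m$ ends at time $t'$. ∎

*Proof of Proposition 1.* Given a solution, apply Lemma 5 with $k=n$ to the set of all clusters and the empty trace. This gives a trace ending at time $N$. By the goal and Lemma 4(a) with $k=n+1$, no cluster is extra. So $b=s_N$, and the goal says that $\mathcal M$ has halted. Lemma 3 gives the converse, and Lemma 1 completes the reduction. ∎

## 5 Deciding $S4^\#$

**Proposition 2.** *$S4^\#$-sat is in ACK.*

We describe a preorder by recording only how many components of each kind lie below each component. We then split components until none of them dominates one below it.

Fix $\varphi$ and use the notation of Section 3.2. We define *shapes* inductively. Each shape is a pair $h=(c_h,m_h)$ of a nonzero vector in $\mathbb N^T$ and a finite multiset of previously defined shapes. For a multiset $m$ of shapes, put $\langle m\rangle=\sum_g m(g)\,c_g$. Call $m$ *closed* if $m_g\le m$ for every member $g$ of $m$. A pair $(c,m)$ with $c\ne0$ is a shape if

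- $m$ is closed, and
- $c+\langle m\rangle\in S_t$ for every $t$ with $c(t)>0$.

The *height* of $h$ is one more than the largest height of a member of $m_h$, or $1$ if $m_h$ is empty. A *witness* is a shape $h$ with $c_h(t)>0$ for some type $t$ containing $\varphi$.

**Lemma 6.** *The formula $\varphi$ is satisfiable on a preorder iff there is a witness.*

*Proof.* In a correct typed preorder, assign to each strongly connected component $C$ the vector $\langle C\rangle$ and the multiset of shapes of the other components it sees. Transitivity makes this multiset closed, so the pair is a shape.

Conversely, let $h$ be a witness. The multiset $m=m_h+\{h\}$ is closed. For each $g$ and $1\le i\le m(g)$, take a reflexive clique $(g,i)$ with types given by $c_g$. Let it see the cliques $(g',i')$ with $i'\le m_g(g')$. These exist because $m_g\le m$. The relation is transitive because $m_{g'}\le m_g$ for all members $g'$ of $m_g$. The successors of a vertex of $(g,i)$ have vector $c_g+\langle m_g\rangle$, so the typed graph is correct. ∎

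A shape $h$ is *reduced* if:

1. all members of $m_h$ are reduced;
2. $c_g\not\le c_h$ for every member $g$ of $m_h$;
3. $(c_h,m_h)$ is componentwise minimal among the shapes $(c,m)$ in which $c$ and $m$ have the same supports as $c_h$ and $m_h$.

**Lemma 7.** *Let $(c,m)$ be a shape such that all members of $m$ are reduced. Then there is a multiset $m'$ of reduced shapes such that $\langle m'\rangle=c$ and $m+m'$ is closed.*

*Proof.* We first find a reduced shape $g$ with $c_g\le c$ and $m_g\le m$. If some member $g$ of $m$ has $c_g\le c$, take it. Otherwise take a minimal shape $g\le(c,m)$ with the same supports as $(c,m)$. It satisfies conditions 1 and 3 by choice, and condition 2 because $c_g\le c$.

The multiset $m+\{g\}$ is closed. If $c_g=c$, take $m'=\{g\}$. Otherwise $(c-c_g,\,m+\{g\})$ is a shape, since the total vector is unchanged and the support of the first entry has not grown. Induction on the sum of the entries of $c$ gives a multiset $m''$ for this shape. Take $m'=\{g\}+m''$. ∎

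**Lemma 8.** *If there is a witness, there is a reduced witness.*

*Proof.* By induction on height, we assign to each shape $h$ a multiset $\theta(h)$ of reduced shapes such that
$$\langle\theta(h)\rangle=c_h\qquad\text{and}\qquad\theta(m_h)+\theta(h)\ \text{is closed}.$$
Here $\theta$ is extended additively to multisets.

Suppose $\theta$ is defined on the members of $m_h$. For each such member $g$ we have $m_g+\{g\}\le m_h$, because $m_h$ is closed and $g$ does not occur in $m_g$. So every member $g'$ of $\theta(g)$ satisfies
$$m_{g'}\le\theta(m_g)+\theta(g)\le\theta(m_h).$$
Hence $\theta(m_h)$ is closed. Also $\langle\theta(m_h)\rangle=\langle m_h\rangle$. So $(c_h,\theta(m_h))$ is a shape, and Lemma 7 supplies $\theta(h)$.

If $h$ is a witness, so is some member of $\theta(h)$. ∎

*Proof of Proposition 2.* Let $\mathcal R_i$ be the set of reduced shapes of height at most $i$. Once we fix a support in $T$ for $c$ and a support in $\mathcal R_i$ for $m$, being a shape is a system of linear inequalities in the entries of $c$ and $m$. By condition 3 and Fact 2, $\mathcal R_{i+1}$ is finite and can be computed from $\varphi$ and $\mathcal R_i$ in elementary time. So there is a fixed increasing elementary function $e$ such that $e^i(|\varphi|)$ bounds both the time to compute $\mathcal R_i$ and all numbers in it.

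Suppose $h_N$ is reduced and has height $N$. For $i=N-1,\dots,1$ choose a member $h_i$ of $m_{h_{i+1}}$ of height $i$. By closedness, $h_i$ is a member of $m_{h_j}$ whenever $i<j$. By condition 2, the sequence $c_{h_1},\dots,c_{h_N}$ is bad. Its dimension is at most $2^{|\varphi|}$, so Fact 1 gives $N\le F_\omega(p(|\varphi|))$ for a fixed primitive recursive $p$.

The algorithm computes $\mathcal R_1,\mathcal R_2,\dots$ until nothing is added, and then looks for a witness. It is correct by Lemmas 6 and 8. Its running time is primitive recursive in $|\varphi|$ and the bound on $N$. ∎

Propositions 1 and 2 give the main result.

**Theorem 1.** *$S4^\#$-sat is Ackermann-complete.*

## 6 Complexity of the Other Logics

In a transitive graph, a single vertex can always be copied, as in Example 1. We use this to show that each vertex needs an exact count of only exponentially many successors. The other counts can be repaired afterwards. The appendix turns this into an alternating exponential-time algorithm and proves a matching lower bound.

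**Theorem 2.** *$K4^\#$-sat and $KD4^\#$-sat are EXPSPACE-complete.*

The appendix also derives the remaining cases from known results.

**Proposition 3.** *$L^\#$-sat is PSPACE-complete for $L\in\{K,KD,KT,KB,KDB,KTB\}$, and NP-complete for $L\in\{K5,KD5,K45,KD45,KB5,S5\}$.*

## 7 Complexity of Reasoning about GNNs

Let $[\![\mathcal A]\!]$ and $[\![\varphi]\!]$ be the sets of pointed graphs in $L$ that $\mathcal A$ accepts and that satisfy $\varphi$. Relative to $L$, the problems of Nunn et al. [2024] ask whether

- (P1) $[\![\mathcal A]\!]=[\![\varphi]\!]$,
- (P2) $[\![\mathcal A]\!]\subseteq[\![\varphi]\!]$,
- (P3) $[\![\varphi]\!]\subseteq[\![\mathcal A]\!]$,
- (P4) $[\![\varphi]\!]\cap[\![\mathcal A]\!]\neq\emptyset$.

**Theorem 3.** *On each class of Table 1, P4 is complete for the complexity class in the last column, and P1–P3 are complete for its complement. On preorders, all four problems are Ackermann-complete already for three-layer GNNs and $\varphi\in\{\top,\bot\}$.*

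*Proof.* By Theorem 2 of Nunn et al., $\mathcal A$ translates in polynomial time into a formula that is equivalent on all graphs. So P4 reduces to $L^\#$-sat, and P1–P3 reduce to its complement. Constant networks give the converse reductions.

For the last statement, take the network of Proposition 1, with $\varphi=\bot$ for P1 and P2 and $\varphi=\top$ for P4. For P3, take $\varphi=\top$ and let the last layer output $\sigma(z)$ instead of $\sigma(1-z)$. ∎

**Corollary 1.** *For each $n\ge2$ there is a three-layer GNN of size polynomial in $n$ that accepts some pointed preorder, but none with fewer than $f_n(n)-n$ vertices.*

*Proof.* Let $\mathcal M$ halt at once. A solution exists by Lemma 3, and every solution contains a trace of the whole run by Lemma 5. ∎

## 8 Related Work

Barceló et al. [2020] related GNNs to graded modal logic. Nunn et al. [2024] and, independently, Benedikt et al. [2024] obtained exact characterisations by logics with linear constraints, with PSPACE bounds for local aggregation. Such constraints had been studied in modal logic by Demri and Lugiez [2010]. Other work on GNN verification mainly varies the architecture, for example by adding global readout [Sälzer and Lange, 2023; Benedikt et al., 2026].

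The closest precedent for Table 1 is the classification of graded modal logic by Kazakov and Pratt-Hartmann [2009]. Their results for transitive frames rest on the fact that upper bounds on counts force successors to be shared. Theorem 2 builds on the same idea. Graded formulas compare counts only with constants, and reflexivity does not change their complexity.

The logic $\mathrm{ML}(\#)$ of van Benthem and Icard [2023] allows only comparisons $\#\varphi\ge\#\psi$. Fu and Zhao [2024] decide it on several frame classes. Feng [2026] axiomatises and decides it on transitive, on Euclidean and on symmetric frames, and notes that reflexivity together with transitivity may require further axioms. Our passage from multiplicities to graphs in Lemma 6 is related to Feng's realisations of weighted frames. Proposition 2 covers $\mathrm{ML}(\#)$ on finite preorders as a special case.

Two ingredients come from the theory of well-structured systems. These are controlled bad sequences [Figueira et al., 2011] and nested loops that compute fast-growing functions, as in Schnoebelen [2010]. To our knowledge, the splitting of shapes and the inspection by nested clocks are new.

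## 9 Conclusion and Outlook

We determined the complexity of $K^\#$, and of verifying the corresponding GNNs, on every class of the modal cube. Transitivity raises it from PSPACE to EXPSPACE. Requiring self-loops as well makes it Ackermann-complete, and smallest counterexamples then have no primitive recursive size bound.

Two questions remain open. Our networks have three layers, and we do not know the complexity for two. Our preorders also have very large strongly connected components. It would be useful to know the exact complexity when the input includes a bound on their size.

## References

- P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151, 2024. Conference version with B. Motik, *ICALP*, 2024.
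- M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.
- J. van Benthem, T. Icard. Interleaving logic and counting. *Bull. Symb. Logic*, 2023.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.
- S. Demri, D. Lugiez. Complexity of modal logics with Presburger constraints. *J. Applied Logic*, 2010.
- F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 2006.
- J. Feng. Completeness for modal counting on several frame classes. arXiv:2612.10277, 2026.
- D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's Lemma. *LICS*, 2011.
- X. Fu, Z. Zhao. Decidability for modal logic with counting ML(#) in different frame classes. *Studies in Logic* 17(3), 2024.
- Y. Kazakov, I. Pratt-Hartmann. A note on the complexity of the satisfiability problem for graded modal logics. *LICS*, 2009. arXiv:0905.3108.
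- R. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.*, 1977.
- P. Nunn, M. Sälzer, F. Schwarzentruber, N. Troquard. A logic for reasoning about aggregate-combine graph neural networks. *IJCAI*, 2024.
- L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. *RTA*, 1991.
- M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. *ICLR*, 2023.
- S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory*, 2016.
- Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. *MFCS*, 2010.

## Appendix

The three parts below prove the upper bound of Theorem 2, its lower bound, and Proposition 3. We use the fact that EXPSPACE equals alternating exponential time [Chandra et al., 1981].

### 1 Proof of the Upper Bound in Theorem 2

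The case of KD4 reduces to K4 by adding the conjunct $\Diamond\top\land\Box\Diamond\top$. Fix $\varphi$, with $n$ subformulas.

A *sketch* is a transitive typed graph in which each vertex $u$ has a *profile* $(v_u,\rho_u)\in\mathbb N^T\times\mathbb N^T$. Writing $I(u)$ for the support of $\rho_u$, we require:

- (i) $v_u+k\rho_u\in S_{t(u)}$ for all $k\in\mathbb N$;
- (ii) for $s\notin I(u)$, the vertex $u$ has exactly $v_u(s)$ successors of type $s$;
- (iii) if $u$ sees $u'$, then $I(u')\subseteq I(u)$, and vertices that see each other have the same profile.

A *demand* is a pair $(u,s)$ with $s\in I(u)$. It is *met* if $u$ has a successor of type $s$. An *extension* of a sketch is a sketch that contains it as an induced subgraph, with the same types and profiles.

**Lemma 9.** *A sketch in which all demands are met can be enlarged to a correct transitive typed graph.*

*Proof.* Treat the strongly connected components in turn, successors first. The vertices $u$ of a component $Z$ share their successors and their profile. Choose $k$ with $v_u+k\rho_u\ge\langle E(u)\rangle$. By (ii), the difference is supported on $I(u)$.

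For each missing successor of type $s$, pick an existing successor $y$ of that type. Add a copy with the same type, profile and successors, seen by $Z$ and by all vertices that see $Z$. If $y\in Z$, the copy joins the clique $Z$. Transitivity is preserved, and (ii) is preserved because of (iii).

Afterwards, the vertices of $Z$ are correct by (i), and each copy is correct because its original is. The successors of vertices treated earlier do not change. ∎

**Lemma 10.** *The vertices of a correct transitive typed graph can be given profiles of exponential bit size, and sets $\mathrm{cl}(u)$ of exponential size, such that:*

- *$u\in\mathrm{cl}(u)\subseteq\{u\}\cup E(u)$;*
- *every union of sets $\mathrm{cl}(u)$ induces a sketch;*
- *all demands are met in the whole graph.*

*Proof.* Let $\pi(t)\in\{0,1\}^n$ be the characteristic vector of the type $t$, and extend $\pi$ linearly to $\mathbb R^T$. For a vertex $u$, let $\Sigma_u$ collect the inequalities of all $S_t$ that contain $\langle E(u)\rangle$. Up to sign, these involve at most $n$ linear forms, all depending only on $\pi(v)$. So at most $2n$ of the inequalities suffice.

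There is an integer $C\ge2$, of bit length polynomial in $|\varphi|$, with the following property. Fix some variables of $\Sigma_u$ to natural numbers with sum at most $B$, where $B\ge1$. Let the other variables range over the nonnegative reals. Then those among them that are bounded on the resulting polyhedron have sum at most $(C-1)B$. Indeed, this sum is largest at an extreme point. Such a point has at most $2n$ nonzero entries, and Cramer's rule bounds them.

Call a subspace $W\subseteq\mathbb R^n$ *typical* for $u$ if at most $C^{\operatorname{codim}W}$ successors $y$ of $u$ have $\pi(t(y))\notin W$. The whole space is typical. The intersection of two incomparable typical subspaces has larger codimension than both, so it is typical because $C\ge2$. Hence there is a least typical subspace $W(u)$. If $u$ sees $u'$, then $E(u')\subseteq E(u)$, so $W(u')\subseteq W(u)$.

Let $I(u)$ be the set of types $s$ of successors of $u$ with $\pi(s)\in W(u)$. Let $N(u)$ be the set of successors of other types. In $\Sigma_u$, fix the variables outside $I(u)$ to their values in $\langle E(u)\rangle$. We claim that all remaining variables are unbounded.

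Let $J\subseteq I(u)$ be the set of unbounded variables. Let $\rho$ be a recession vector with support $J$, and let $W'$ be the span of $\pi(J)$. Suppose $s\in I(u)\setminus J$.

If $\pi(s)\in W'$, some vector $y$ supported on $J\cup\{s\}$ has $y(s)=1$ and $\pi(y)=0$. For large $k$, the vector $y+k\rho$ is then a recession vector, contradicting $s\notin J$. So $W'\subsetneq W(u)$. But with $d=\operatorname{codim}W(u)$, at most $C^d+(C-1)C^d=C^{d+1}$ successors have a type outside $J$. Thus $W'$ is typical, a contradiction. This proves the claim.

Choose an integer point $v_u$ of the polyhedron, and an integer recession vector $\rho_u$ with support $I(u)$. By Fact 2 both can have exponential bit size. Make the choice depend only on $\langle E(u)\rangle$. Then (i) and (iii) hold and all demands are met. Condition (ii) holds in every set of vertices closed under $N$.

Let $\mathrm{cl}(u)$ be the least such set containing $u$. We have $|N(u)|\le C^n$. For $u'\in N(u)$, either $W(u')\subsetneq W(u)$ or $N(u')\subseteq N(u)$. Induction on $\dim W(u)$ gives $|\mathrm{cl}(u)|\le(C^n+1)^{\dim W(u)+1}$. ∎

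**Lemma 11.** *Two extensions $F'$ and $F''$ of a sketch $F$ that share only the vertices of $F$ have a common extension on the union of their vertices.*

*Proof.* Take the transitive closure of the union. A path that leaves one side and returns can be shortened, because $F$ is induced in both sides. So the closure induces $F'$ and $F''$, and each new edge $u\to u'$ joins opposite sides through some $f\in F$.

Condition (ii) holds for $f$ both in $F$ and on the side of $u'$. Hence $t(u')\in I(f)\subseteq I(u)$, which preserves (ii) at $u$. Also $I(u')\subseteq I(f)\subseteq I(u)$. If $u'$ sees $u$ as well, both lie in the component of $f$ and have its profile. ∎

*The algorithm.* Guess a sketch in which some type contains $\varphi$, and call its vertices *new*. Then repeat the following.

1. Accept if all demands of new vertices are met.
2. Reject if $|T|$ extensions have already been made.
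3. Choose universally an unmet demand of a new vertex. Guess an extension that meets it. The added vertices become the new ones.

Each guess obeys the size bounds of Lemma 10, so this takes alternating exponential time.

Suppose the algorithm accepts. By backward induction along the accepting tree, each sketch in it has an extension in which the demands of its new vertices, and of all added vertices, are met. The inductive step combines the extensions for the different universal choices by Lemma 11. At the root, Lemma 9 gives a model of $\varphi$.

Conversely, suppose $\varphi$ holds at a vertex $u_0$ of a transitive graph. Start with $\mathrm{cl}(u_0)$. Answer a demand $(u,s)$ by adding $\mathrm{cl}(y)$, where $y$ is a successor of $u$ of type $s$ in a lowest possible component. Every successor of $y$ of type $s$ then sees $y$.

Each vertex $u'$ added from then on equals $y$ or is seen by $y$. If $s\in I(u')$, then $u'$ has a successor of type $s$ in the whole graph, and so $u'$ sees $y$. Hence the type $s$ is never chosen again, and $|T|$ extensions suffice. ∎

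### 2 Proof of the Lower Bound in Theorem 2

Consider quantified Boolean formulas $Q_0x_0\cdots Q_{N-1}x_{N-1}\bigwedge_{j<N}\gamma_j$, where $N=2^n$ and the quantifiers alternate. A given circuit computes the three literals of the clause $\gamma_j$ from $j$. Deciding truth is EXPSPACE-hard, by the Cook–Levin construction for alternating exponential time.

Our graphs have *token* vertices, each carrying a pair $(j,e)$ in binary that stands for $x_j=e$. They also have *task* vertices, each carrying the code of one of the following tasks. To *require* a task is to see a task vertex that carries it.

- $\mathrm{Has}(j,e)$ sees exactly one token, which carries $(j,e)$.
- $\mathrm{Cover}(i,j)$, for $j<N$, requires $\mathrm{Cover}(i,j+1)$. It requires at least one of $\mathrm{Has}(j,0)$ and $\mathrm{Has}(j,1)$ if $j<i$, and both if $j\ge i$.
- $\mathrm{Sat}(j)$, for $j<N$, requires $\mathrm{Sat}(j+1)$ and the $\mathrm{Has}$-task of at least one literal of $\gamma_j$.
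- $\mathrm{Pos}(i,p)$, for $p\le i\le N$, sees exactly $2N-i$ tokens, of which exactly $N-p$ have $e=0$. It requires $\mathrm{Cover}(i,0)$. If $i=N$, it requires $\mathrm{Sat}(0)$. Otherwise it requires at least one of $\mathrm{Pos}(i+1,p)$ and $\mathrm{Pos}(i+1,p+1)$ if $Q_i=\exists$, and both if $Q_i=\forall$.

The tasks $\mathrm{Cover}(i,N)$ and $\mathrm{Sat}(N)$ impose nothing.

The conditions on tokens are directly expressible. To express requirements, note that a task mentions at most four other tasks. Circuits, hence formulas with sharing, compute their codes from its own. Let codes use the propositions $y_1,\dots,y_w$. Task vertices are those that carry one of four markers $q_1,\dots,q_4$.

To require the $r$-th mentioned task, assert for each $h\le w$ that
$$w\times\#(q_r\land\neg y_h)<\#q_r\qquad\text{or}\qquad w\times\#(q_r\land y_h)<\#q_r,$$
according as bit $h$ of its code is $1$ or $0$. Summing over $h$ shows that some $q_r$-successor has no wrong bit.

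The formula says that the root is a task vertex carrying $\mathrm{Pos}(0,0)$, and that the root and all task vertices it sees obey their tasks. It has polynomial size.

Take a transitive model. Through $\mathrm{Cover}(i,0)$, a vertex with task $\mathrm{Pos}(i,p)$ sees a token for each variable before $x_i$, and tokens of both values for each other variable. By its count, it sees no further tokens. So it defines an assignment to $x_0,\dots,x_{i-1}$ with $p$ true variables. A successor with task $\mathrm{Pos}(i+1,p+e)$ sees a subset of these tokens, and therefore extends the assignment by $x_i=e$. At $i=N$, the assignment satisfies every clause. Backward induction on $i$ shows that the quantified formula is true.

Conversely, suppose it is true. Take one token for each pair $(j,e)$. A winning strategy gives a finite tree of task vertices, in which the child for the $r$-th mentioned task has marker $q_r$. Connect each $\mathrm{Has}$-vertex to its token and take the transitive closure. All conditions on tokens hold.

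Now work upwards. For each vertex $u$ of the tree and each child $y$, add copies of $y$ with the same labels and successors, seen by $u$ and its ancestors. Enough copies make the displayed inequalities true at $u$. No token count changes. Finally, add an unlabelled reflexive vertex seen by all vertices. This makes the model serial, so the bound holds for both K4 and KD4. ∎

### 3 Proof of Proposition 3

The lower bounds hold already for ordinary modal logic, which has the finite model property on these classes; see Ladner [1977] and Kazakov and Pratt-Hartmann [2009, Theorems 1 and 2].

*The PSPACE cases.* The upper bound for K is due to Nunn et al. [2024]. For KB, translate the formula into a GNN. Satisfiability of such GNNs on undirected graphs is in PSPACE [Benedikt et al., 2024, Theorem 5.1 and appendix].

To add seriality, conjoin $\Box^i\Diamond\top$ for all $i$ from $0$ to the modal depth. Vertices without successors are then too far from the root to matter, and can be given loops.

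To add reflexivity, replace each $\#\psi$ by $1_\psi+\#\psi$. The old formula holds in a reflexive graph iff the new one holds after the loops are deleted. Any model of the new formula can be made loop-free by passing to its bipartite double cover, which preserves truth and symmetry.

*The NP cases.* The part of a Euclidean graph reachable from $u$ consists of $u$ and a possibly empty reflexive clique $Z\supseteq E(u)$ that sees only itself [Kazakov and Pratt-Hartmann, 2009, Lemma 2]. Membership in each of the six classes depends only on whether $u\in Z$, whether $E(u)=Z$, and whether $E(u)=\emptyset$.

Include $\top$ among the $n$ subformulas. Give each $y\in Z\setminus\{u\}$ the vector $(\pi(t(y)),\pi(t(y)))$ if $u$ sees $y$, and $(\pi(t(y)),0)$ otherwise. A sum of vectors from $\{0,1\}^d$ is a nonnegative integer combination of at most $2d\log_2(4d)$ of them [Eisenbrand and Shmonin, 2006]. So polynomially many kinds of vertices, with new multiplicities, reproduce all counts in $Z$ and in $E(u)$.

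It now suffices to guess these kinds, the type of $u$ and the answers to the three questions above. What remains is an integer linear program of polynomial size for the multiplicities. ∎
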